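\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\limp}{\Rightarrow}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\ctx}{\mathsf{ctx}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\per}{\mathsf{per}}
\newcommand{\cng}{\mathsf{cong}}
\newcommand{\er}[1]{\widetilde{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\vd}{\vdash^{\mathsf d}}
\newcommand{\vs}{\vdash^{\mathsf s}}
\newcommand{\rn}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\R}[3]{\frac{#2}{#3}\,{\scriptstyle\mathsf{#1}}}

\title{When the Erasure of Dependently-Typed Higher-Order Logic\\ with Choice Is Complete: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranalter, Brown and Kaliszyk add two variants of Hilbert choice to dependently-typed higher-order logic (DHOL) and state that their erasures to HOL are complete, that is, preserve typing and provability. As printed, the statement fails for some theories in which a base type takes a function as an argument. We show that, with the usual extensional choice operator in HOL, it holds exactly when the erased theory proves one congruence formula for each base type. This is automatic if all arguments of base types have base or Boolean type. For any other theory it suffices to add the formulas as axioms. The proof is a short semantic argument that treats both variants at once and uses no outside result other than Henkin's theorem for HOL.
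\end{abstract}

\section{Introduction}

Rothgang, Rabe and Benzm\"uller~\cite{RRB23} obtained DHOL by letting the base types of Church's higher-order logic~\cite{C40} take terms as arguments. Equality of types then depends on provable equality of terms, so even type checking calls for a theorem prover. They provide one through an erasure to HOL, which forgets the arguments of a type $A$ and compensates with a partial equivalence relation (PER) $A^*$. An earlier translation of dependent types into HOL is due to Jacobs and Melham~\cite{JM93}. Ranalter, Brown and Kaliszyk~\cite{RBK24} add a strong and a weak choice operator, each with its own erasure. Their main theorem is that both erasures are complete.

The existing proof transforms derivations. It consists of the induction in the appendix of~\cite{RRB23} and a further argument for each variant of choice. Such an induction must carry more than the theorem itself: every $A^*$ has to be a PER, and the typing rule for $\lambda$ needs related values of a variable to give related results, also inside types and choice terms.

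\textit{Contributions:} We give a proof without these invariants. Starting from a Henkin model of the erased theory, we read DHOL types as sets, DHOL functions as functions and DHOL equality as identity. The inference rules become elementary facts about sets. One structural induction, which mentions no derivations, shows that the erasure of a term represents its value. The two variants of choice differ in a single clause.

We also have to correct the statement. In its printed generality it is false, and so is the choice-free Theorem~1 of~\cite{RRB23} on which it rests. We give a counterexample and prove the theorem under a condition that is necessary as well as sufficient. The original statement follows for every theory for which it is true, including all theories whose base types have only base-type or Boolean arguments. For arbitrary theories it follows once one axiom per base type is added to the erasure. Throughout, choice in HOL is the usual extensional operator.

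The tools are classical. Interpreting raw syntax by a partial function is Streicher's method~\cite{S91}. Modest sets come from realizability~\cite{H88}, and our realization relation is a logical relation of the kind used by Friedman~\cite{F75}. A semantic argument for the opposite direction, soundness, is sketched in~\cite{RBK24}. Our congruence condition is not part of the later translations in~\cite{RR25,RRK26}. We have not been able to consult the journal version~\cite{RRB26} of~\cite{RRB23}, or the model theory of DHOL referred to in~\cite{RRK26}, and claim no priority over them.

Section~\ref{sec:pre} fixes the logics and the erasure. Section~\ref{sec:choice} adds choice and contains the counterexample, the theorem and its proof.

\section{Preliminaries}\label{sec:pre}

By HOL we mean classical simple type theory with functional and Boolean extensionality, nonempty types and choice. We write $\vs$ for its judgments and $\sigma,\tau$ for simple types. In HOL, $\varepsilon x{:}\sigma.\,t$ stands for a constant $\varepsilon_\sigma$ applied to $\lambda x{:}\sigma.\,t$, subject to $\forall p\,x.\;p\,x\limp p\,(\varepsilon_\sigma\,p)$. Equivalent predicates therefore yield the same choice. This is the standard reading, but we state it because the HOL choice rules displayed in~\cite{RBK24} list no congruence rule for the binder.

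A \emph{Henkin model} $M$ has a nonempty set $M_\sigma$ for each simple type, where $M_o=\{0,1\}$ and $M_{\sigma\to\tau}$ is a set of functions from $M_\sigma$ to $M_\tau$. It interprets the constants, and each term $t$ must have a value $M_\gamma(t)$ under each assignment $\gamma$. Application, abstraction, connectives, quantifiers and equality have their usual meaning, and $\varepsilon_\sigma$ selects a member of each nonempty set in $M_{\sigma\to o}$. We regard every assignment as also giving each constant its value in $M$.

\medskip\noindent
\textbf{Henkin's theorem}~\cite{H50,A72}. \emph{A well-typed formula is provable in HOL from a theory and a context if and only if it is true in every Henkin model of the theory under every assignment satisfying the context.}

\subsection{DHOL}

Types and terms are given by
\[
A,B ::= o \mid a\,t_1\dots t_n \mid \Pi x{:}A.\,B
\qquad
t,u ::= x \mid \lambda x{:}A.\,t \mid t\,u \mid \bot \mid t\limp u \mid t=_A u \mid \forall x{:}A.\,t ,
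\]
where a name $x$ is a variable or a constant. The other connectives and $A\to B$ are the usual abbreviations. In particular, $\neg t$ is $t\limp\bot$ and $\top$ is $\neg\bot$. A context is a list of declarations $x:A$ and formulas. A theory is such a list that may also declare base types $a:\Pi x_1{:}A_1\dots\Pi x_n{:}A_n.\,\tp$. Declared names are distinct, and bound names are chosen fresh.

The empty theory is well-formed, and so is the empty context over a well-formed theory. Either may be extended by $x:A$ if $A\;\tp$ is derivable from the preceding entries, and by $t$ if $t:o$ is. A base type may be declared if $x_1:A_1,\dots,x_n:A_n$ is a well-formed context. Figure~\ref{fig:rules} gives the remaining rules for $\vd$. They are those of~\cite{RRB23}, with explicit type conversion and the usual rules for primitive $\bot$ and $\forall$. Types may be empty.

\begin{figure}[t]
\small
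\begin{gather*}
\R{bool}{\ctx}{o\;\tp}\qquad
\R{base}{\ctx\quad t_i:A_i[\vec x/\vec t\,]\ \text{ for all }i}{a\,\vec t\;\tp}\qquad
\R{pi}{A\;\tp\quad x:A\vdash B\;\tp}{\Pi x{:}A.\,B\;\tp}\\[1ex]
\R{{\equiv}refl}{A\;\tp}{A\equiv A}\qquad
\R{{\equiv}base}{\ctx\quad t_i=_{A_i[\vec x/\vec t\,]}u_i\ \text{ for all }i}{a\,\vec t\equiv a\,\vec u}\qquad
\R{{\equiv}pi}{A\equiv A'\quad x:A\vdash B\equiv B'}{\Pi x{:}A.\,B\equiv\Pi x{:}A'.\,B'}\\[1ex]
\R{var}{x:A\text{ in }T,\Gamma\quad A\equiv A'}{x:A'}\qquad
\R{conv}{t:A\quad A\equiv A'}{t:A'}\qquad
\R{assume}{\ctx\quad t\text{ in }T,\Gamma}{t}\\[1ex]
\R{lam}{x:A\vdash t:B}{\lambda x{:}A.\,t:\Pi x{:}A.\,B}\qquad
\R{app}{f:\Pi x{:}A.\,B\quad t:A}{f\,t:B[x/t]}\qquad
\R{{\bot}type}{\ctx}{\bot:o}\\[1ex]
\R{{=}type}{t:A\quad u:A}{(t=_Au):o}\qquad
\R{{\limp}type}{t:o\quad t\vdash u:o}{(t\limp u):o}\qquad
\R{{\forall}type}{x:A\vdash t:o}{(\forall x{:}A.\,t):o}\\[1ex]
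\R{congLam}{A\equiv A'\quad x:A\vdash t=_Bt'}{\lambda x{:}A.\,t=_{\Pi x:A.B}\lambda x{:}A'.\,t'}\qquad
\R{congApp}{f=_{\Pi x:A.B}f'\quad t=_At'}{f\,t=_{B[x/t]}f'\,t'}\\[1ex]
\R{refl}{t:A}{t=_At}\qquad
\R{sym}{t=_Au}{u=_At}\qquad
\R{beta}{(\lambda x{:}A.\,t)\,u:B}{(\lambda x{:}A.\,t)\,u=_Bt[x/u]}\qquad
\R{eta}{f:\Pi x{:}A.\,B}{f=_{\Pi x:A.B}\lambda x{:}A.\,f\,x}\\[1ex]
\R{{\limp}i}{t:o\quad t\vdash u}{t\limp u}\qquad
\R{{\limp}e}{t\limp u\quad t}{u}\qquad
\R{{\forall}i}{x:A\vdash t}{\forall x{:}A.\,t}\qquad
\R{{\forall}e}{\forall x{:}A.\,t\quad u:A}{t[x/u]}\\[1ex]
\R{{\bot}e}{\bot\quad t:o}{t}\qquad
\R{{\neg\neg}e}{\neg\neg t}{t}\qquad
\R{cong{\vdash}}{t=_ou\quad u}{t}\qquad
\R{boolExt}{p\,\top\quad p\,\bot}{\forall x{:}o.\,p\,x}
\end{gather*}
\caption{DHOL rules. The theory $T$ and context $\Gamma$ are implicit; only additions to $\Gamma$ are shown. The premise $\ctx$ says that $\Gamma$ is well-formed, and $a$ is declared in $T$ with arguments $\vec x:\vec A$. In \rn{eta} and \rn{boolExt}, $x$ is not free in $f$ or $p$.}
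\label{fig:rules}
\end{figure}

\subsubsection{Erasure}

The erasure of~\cite{RRB23} assigns to a type $A$ a simple type $\er A$, its \emph{skeleton}, and a relation $A^*$:
\begin{align*}
\er o&=o & o^*\,u\,v&=(u=_ov)\\
\er{a\,t_1\dots t_n}&=a & (a\,t_1\dots t_n)^*\,u\,v&=a^*\,\er{t_1}\dots\er{t_n}\,u\,v\\
\er{\Pi x{:}A.\,B}&=\er A\to\er B & (\Pi x{:}A.\,B)^*\,u\,v&=\forall x,y{:}\er A.\;A^*\,x\,y\limp B^*\,(u\,x)\,(v\,y).
\end{align*}
On terms it fixes names and $\bot$, commutes with application and $\limp$, and satisfies
\[
\er{\lambda x{:}A.\,t}=\lambda x{:}\er A.\,\er t
\qquad
\er{t=_Au}=A^*\,\er t\,\er u
\qquad
\er{\forall x{:}A.\,t}=\forall x{:}\er A.\;A^*\,x\,x\limp\er t .
\]
Theories and contexts are erased entry by entry. A declaration $x:A$ becomes $x:\er A$ followed by the formula $A^*\,x\,x$. A base type declaration becomes a simple base type $a$, a constant $a^*:\er{A_1}\to\dots\to\er{A_n}\to a\to a\to o$ and the axiom
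\[
a_\per\;=\;\forall\vec x\,u\,v.\;a^*\,\vec x\,u\,v\limp u=_av .
\]

\section{Choice}\label{sec:choice}

Following~\cite{RBK24}, we add terms $\varepsilon x{:}A.\,t$ to DHOL. The strong variant has the first and third of the rules below, and the weak variant has the second and third.
\begin{gather*}
\R{\varepsilon_1type}{x:A\vdash t:o\qquad \forall x{:}A.\,\neg t\vdash\bot}{(\varepsilon x{:}A.\,t):A}
\qquad
\R{\varepsilon_2type}{x:A\vdash t:o\qquad \forall x{:}A.\,\bot\vdash\bot}{(\varepsilon x{:}A.\,t):A}\\[1ex]
\R{choice}{x:A\vdash t:o\qquad \forall x{:}A.\,\neg t\vdash\bot}{t[x/(\varepsilon x{:}A.\,t)]}
\end{gather*}
Write $D$ for $A^*\,x\,x$ and $P$ for $A^*\,x\,x\land\er t$. With all bound variables of type $\er A$, the erasure of $\varepsilon x{:}A.\,t$ is
\begin{align*}
&\varepsilon x.\,P &&\text{(strong)},\\
&\varepsilon z.\;\bigl((\exists x.\,P)\land z=(\varepsilon x.\,P)\bigr)\lor\bigl(\neg(\exists x.\,P)\land z=(\varepsilon x.\,D)\bigr) &&\text{(weak)}.
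\end{align*}
From now on one variant is fixed, and $\er t$ and $A^*$ refer to its erasure.

The theorem of~\cite{RBK24} asserts that $\Gamma\vd_T t:A$ implies $\er\Gamma\vs_{\er T}\er t:\er A$ and $\er\Gamma\vs_{\er T}A^*\,\er t\,\er t$, and that $\Gamma\vd_T t$ implies $\er\Gamma\vs_{\er T}\er t$. To see that this can fail, let $F$ be the type $b\,\bot\to o$ and take
\[
T\;=\;b:\Pi z{:}o.\,\tp,\ \ a:\Pi h{:}F.\,\tp
\qquad\qquad
\Gamma\;=\;f:F,\ \ g:F,\ \ f=_Fg,\ \ c:a\,f .
\]
The rules \rn{{\equiv}base} and \rn{var} give $\Gamma\vd_T c:a\,g$. Now let $M_a$ and $M_b$ be singletons, with full function spaces above them, and assign to $f$ and $g$ the two different functions from $M_b$ to $M_o$. Let $b^*\,z\,u\,v$ hold just when $z=1$, and $a^*\,h\,u\,v$ just when $h$ is the value of $f$. Since $b^*\,\bot$ is empty, $F^*$ relates any two functions. Thus $\er T$ and $\er\Gamma$ are satisfied, but $a^*\,g\,c\,c$ is false and hence unprovable. The same formula is the erasure of the DHOL theorem $c=_{a\,g}c$, so provability is not preserved either.

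What is missing is that $a^*$ should respect related arguments. For a base type $a$ with arguments $\vec x:\vec A$ we therefore consider the HOL formula
\[
a_\cng\;=\;\forall x_1\,y_1.\;A_1^*\,x_1\,y_1\limp\;\cdots\;\forall x_n\,y_n.\;A_n^*\,x_n\,y_n\limp a^*\,\vec x=a^*\,\vec y .
\]

\subsection{Completeness}

\begin{thm}
Let $T$ be a well-formed theory in either variant of DHOL with choice. Let $U$ consist of $\er T$ and zero or more further axioms, in HOL with extensional choice. The following are equivalent.
\begin{enumerate}
\item[(i)] $U$ proves $a_\cng$ for every base type $a$ of $T$.
\item[(ii)] Whenever $\Gamma\vd_T t:A$, we have $\er\Gamma\vs_U\er t:\er A$ and $\er\Gamma\vs_U A^*\,\er t\,\er t$. Whenever $\Gamma\vd_T t$, we have $\er\Gamma\vs_U\er t$.
\end{enumerate}
In particular, (ii) holds for every $T$ if the formulas $a_\cng$ are added to $\er T$. It holds for $U=\er T$ if every argument type of a base type of $T$ is $o$ or a base type, possibly with arguments.
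\end{thm}

The last sentence follows from the equivalence: for such an argument type, $A_i^*\,x_i\,y_i$ implies $x_i=y_i$, by definition or by a $\per$ axiom. It applies, for example, to the families $\mathsf{fin}\,n$ and $\mathsf{list}\,n$ used in the experiments of~\cite{RBK24}.

We first settle simple typing. Call an expression \emph{simply typed} if it type-checks when types are compared only by their skeletons. Substitution does not change skeletons, so each DHOL rule becomes an ordinary property of simple typing. By induction on derivations, all expressions in a derivable judgment are simply typed. Moreover, $t:A$ gives $t$ the simple type $\er A$, provable formulas have simple type $o$, and equal types have the same skeleton. By structural induction, erasure preserves the simple type of a term, and $A^*$ is a relation on $\er A$. Hence $\er T$ and $\er\Gamma$ are well-formed and $\er\Gamma\vs_U\er t:\er A$. All expressions below are simply typed.

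For the rest of (i)$\,\limp\,$(ii), assume (i) and fix a Henkin model $M$ of $U$.

\subsubsection{Interpretation of DHOL}

We define the \emph{values} of each simple type $\sigma$, and when $r\in M_\sigma$ \emph{realizes} a value $v$, written $r\Vdash v$.
\begin{itemize}
\item If $\sigma$ is $o$ or a base type, the values are the elements of $M_\sigma$, and $r\Vdash v$ means $r=v$.
\item A value of type $\sigma\to\tau$ is a partial function $f$ from values of type $\sigma$ to values of type $\tau$. Here $r\Vdash f$ means that $r\,s\Vdash f(v)$ whenever $v\in\operatorname{dom}f$ and $s\Vdash v$.
\end{itemize}
A set $X$ of values of one type is \emph{modest} if each member has a realizer and no two members share one. Write $|X|$ for the set of all realizers of its members. Subsets of $M_o$ and of $M_a$ are modest.

For modest $X$ and modest $Y_v$ ($v\in X$), let $\Pi(X,Y)$ be the set of functions $f$ with domain $X$ that satisfy $f(v)\in Y_v$ and have a realizer. This set is modest. Indeed, if $r$ realizes $f$ and $g$, take any $v\in X$ and some $s\Vdash v$. Then $r\,s$ realizes both $f(v)$ and $g(v)$, so these are equal.

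Extend the model's $\varepsilon_\sigma$ to a choice function $\ch$ on all nonempty subsets of $M_\sigma$. For nonempty modest $X$, let $\pick(X)$ be the member of $X$ realized by $\ch(|X|)$.

An assignment $\gamma$ realizes a finite map $\rho$ from names to values if $\gamma(x)\Vdash\rho(x)$ for all $x\in\operatorname{dom}\rho$. An \emph{environment} is such a map that some assignment realizes. By recursion on an expression $E$ we define $\sem E_\rho$, which may fail to exist. For a type it is a modest set, and for a term it is a value. Under a binder $x{:}A$ with body $B$ or $t$ we abbreviate
\[
X=\sem A_\rho,\qquad Y_v=\sem B_{\rho[x\mapsto v]},\qquad S=\{v\in X\mid\sem t_{\rho[x\mapsto v]}=1\},
\]
and we require that $X$ exists and that the interpretation of the body exists for every $v\in X$. The clauses are as follows. Each applies only if the interpretations it uses exist.
\begin{align*}
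\sem o_\rho&=\{0,1\}, \qquad \sem x_\rho=\rho(x), \qquad \sem\bot_\rho=0,\\
\sem{a\,\vec t\,}_\rho&=\{s\in M_a\mid a^*\,\vec r\,s\,s\}\text{ where }r_i\Vdash\sem{t_i}_\rho\text{, if exactly one set arises in this way},\\
\sem{\Pi x{:}A.\,B}_\rho&=\Pi(X,Y),\\
\sem{\lambda x{:}A.\,t}_\rho&=\text{the function }v\mapsto\sem t_{\rho[x\mapsto v]}\text{ with domain }X,\\
\sem{t\,u}_\rho&=\sem t_\rho(\sem u_\rho)\text{, if }\sem u_\rho\in\operatorname{dom}\sem t_\rho,\\
\sem{t\limp u}_\rho&=1\text{ if }\sem t_\rho=0\text{ (whether or not $\sem u_\rho$ exists), and }\sem u_\rho\text{ if }\sem t_\rho=1,\\
\sem{t=_Au}_\rho&=\text{the truth value of }\sem t_\rho=\sem u_\rho\text{, if both lie in }\sem A_\rho,\\
\sem{\forall x{:}A.\,t}_\rho&=\text{the truth value of }S=X,\\
\sem{\varepsilon x{:}A.\,t}_\rho&=\pick(S)\text{ if }S\neq\emptyset\text{; in the weak variant also }\pick(X)\text{ if }S=\emptyset\neq X.
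\end{align*}
The clauses depend on subexpressions only through their interpretations and simple types. Structural induction therefore shows that $\sem E_\rho$ depends only on the values of the free names of $E$, and that
\begin{equation}\label{eq:subst}
\sem{E[\vec x/\vec u]}_\rho=\sem E_{\rho[\vec x\mapsto\sem{\vec u}_\rho]}
\end{equation}
whenever the $\sem{u_i}_\rho$ exist and have realizers. One side of~\eqref{eq:subst} exists if and only if the other does.

\subsubsection{Proof that the erasure realizes the interpretation}

\begin{lem}\label{lem:real}
Let $\gamma$ realize $\rho$.
\begin{enumerate}
\item[(a)] If $\sem A_\rho$ exists, then $A^*\,r\,r'$ holds under $\gamma$ if and only if $r$ and $r'$ realize a common member of $\sem A_\rho$.
\item[(b)] If $\sem t_\rho$ exists, then $M_\gamma(\er t\,)\Vdash\sem t_\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
We use simultaneous structural induction. Under a binder, the induction hypothesis applies to $\gamma[x\mapsto s]$ and $\rho[x\mapsto v]$ whenever $s\Vdash v\in X$.

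\emph{Types.} The case $o$ is immediate. For $a\,\vec t$, the elements $r_i=M_\gamma(\er{t_i})$ realize the $\sem{t_i}_\rho$, so $\sem{a\,\vec t\,}_\rho=\{s\mid a^*\,\vec r\,s\,s\}$. The claim now follows from $a_\per$.

For $\Pi x{:}A.\,B$, the induction hypotheses show that $(\Pi x{:}A.\,B)^*\,r\,r'$ says:
\begin{center}
for all $v\in X$ and $s,s'\Vdash v$, the elements $r\,s$ and $r'\,s'$ realize a common member of $Y_v$.
\end{center}
This holds if $r$ and $r'$ realize the same $f\in\Pi(X,Y)$. Conversely, suppose it holds. As $Y_v$ is modest, the common member is determined by $r\,s$ alone and also by $r'\,s'$ alone. So it depends on neither $s'$ nor $s$, and we may call it $f(v)$. Then $r$ and $r'$ realize $f$, and $f\in\Pi(X,Y)$.

\emph{Terms.} Names and $\bot$ are immediate. Abstraction and application follow from the definition of $\Vdash$ at function types. For $t\limp u$, if $\sem t_\rho=0$ then $\er t$ is false and the erased implication is true. Otherwise the erased implication has the value of $\er u$. For $t=_Au$, the erasures of $t$ and $u$ realize members of the modest set $\sem A_\rho$. By (a), they are related by $A^*$ exactly when these members are equal.

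For $\forall$ and $\varepsilon$, the induction hypotheses show that $D$ and $P$, as predicates of $x$, define the sets $|X|$ and $|S|$. The erasure of $\forall x{:}A.\,t$ thus says $|X|\subseteq|S|$, which by modesty means $S=X$. If $S\neq\emptyset$, then $\varepsilon x.\,P$ has the value $\ch(|S|)$, which realizes $\pick(S)$. If $X\neq\emptyset$, then $\varepsilon x.\,D$ likewise realizes $\pick(X)$. Finally, the outer $\varepsilon$ of the weak erasure chooses from a singleton. It returns the value of $\varepsilon x.\,P$ if $S\neq\emptyset$, and that of $\varepsilon x.\,D$ otherwise.
\end{proof}

\subsubsection{Proof that the rules are valid}

An environment $\rho$ \emph{satisfies} a list of entries if $\rho(x)\in\sem A_\rho$ for each $x:A$ in the list and $\sem t_\rho=1$ for each formula $t$ in it. A list is \emph{meaningful} if, for each such entry, $\sem A_\rho$ or $\sem t_\rho$ exists in every environment satisfying the earlier entries. Base type declarations are ignored in both definitions.

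\begin{lem}\label{lem:valid}
If $\Gamma\vd_T J$, then the list $T,\Gamma$ is meaningful, and $J$ is true in every environment $\rho$ satisfying it. Here $A\;\tp$, \ $A\equiv B$, \ $t:A$ and $t$ are true if, respectively,
\[
\sem A_\rho\text{ exists},\qquad\sem A_\rho=\sem B_\rho,\qquad\sem t_\rho\in\sem A_\rho,\qquad\sem t_\rho=1 .
\]
\end{lem}

\begin{proof}
We use induction on derivations over $T$ and its initial segments. For well-formedness of a theory or context, the claim is just that it is meaningful, and the formation rules have exactly the premises needed. Every other rule inherits meaningfulness from a premise whose context begins with that of the conclusion. In particular, if a premise has context $\Gamma,x:A$, then $X=\sem A_\rho$ exists, and we can use that premise at $\rho[x\mapsto v]$ for each $v\in X$.

\emph{Base types.} In \rn{base}, put $v_i=\sem{t_i}_\rho$ and $\rho'=\rho[\vec x\mapsto\vec v]$. The premises and~\eqref{eq:subst} give $v_i\in\sem{A_i}_{\rho'}$. Let $\vec r$ and $\vec r\,'$ be tuples of realizers of $\vec v$, and let $\gamma$ realize $\rho$. By Lemma~\ref{lem:real}(a), each $A_i^*\,r_i\,r_i'$ holds under $\gamma[\vec x\mapsto\vec r\,]$. Hence $a^*\,\vec r=a^*\,\vec r\,'$ by $a_\cng$, and $\sem{a\,\vec t\,}_\rho$ exists. In \rn{{\equiv}base} the same argument applies, and $\sem{t_i}_\rho=\sem{u_i}_\rho$ makes the two types equal. This is the only use of (i).

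\emph{Functions.} In \rn{lam}, the abstraction denotes a function with domain $X$ that maps each $v$ into $Y_v$. It has a realizer by Lemma~\ref{lem:real}(b), so it lies in $\Pi(X,Y)$. In \rn{congLam} the same holds for the left side, and the right side has the same domain and values. Rule \rn{eta} holds because members of $\Pi(X,Y)$ have domain $X$. Rules \rn{app} and \rn{congApp} follow from~\eqref{eq:subst}. In \rn{beta}, the redex has a value only if $\sem u_\rho\in\sem A_\rho$, and by~\eqref{eq:subst} that value is $\sem{t[x/u]}_\rho$.

\emph{Choice.} By the first premise, $X$ and $S$ exist. Since $\bot$ is false, the second premise says that the added assumption does not have value $1$. This means $S\neq\emptyset$ for \rn{\varepsilon_1type} and \rn{choice}, and $X\neq\emptyset$ for \rn{\varepsilon_2type}. So the choice term denotes a member of $X$, and a member of $S$ when $S\neq\emptyset$. Together with~\eqref{eq:subst}, this gives all three conclusions.

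\emph{Remaining rules.} Rules \rn{var} and \rn{assume} hold because $\rho$ satisfies $T,\Gamma$. The premises of \rn{bool}, \rn{pi}, \rn{{\bot}type}, \rn{{=}type}, \rn{{\limp}type} and \rn{{\forall}type} ensure that the corresponding clause applies. Rules \rn{{\equiv}refl}, \rn{{\equiv}pi}, \rn{conv}, \rn{refl}, \rn{sym} and \rn{cong{\vdash}} are properties of identity. Rule \rn{{\forall}i} is the clause for $\forall$, and \rn{{\forall}e} follows from that clause and~\eqref{eq:subst}. Rules \rn{{\limp}i}, \rn{{\limp}e}, \rn{{\bot}e}, \rn{{\neg\neg}e} and \rn{boolExt} hold by the two-valued truth tables.
\end{proof}

\subsubsection{Proof that (i) implies (ii)}

Suppose $\Gamma\vd_T t:A$ or $\Gamma\vd_T t$, and let $\gamma$ satisfy $\er\Gamma$ in $M$. By Lemma~\ref{lem:valid}, the list $T,\Gamma$ is meaningful. We go through it in order and build an environment $\rho$ that satisfies it and is realized by $\gamma$. At an entry $x:B$, the set $\sem B_\rho$ exists and $B^*\,x\,x$ is true under $\gamma$. By Lemma~\ref{lem:real}(a), $\gamma(x)$ realizes a member of that set, which we take as $\rho(x)$. At a formula $u$, the value $\sem u_\rho$ exists and $\er u$ is true, so $\sem u_\rho=1$ by Lemma~\ref{lem:real}(b).

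Lemma~\ref{lem:valid} now gives $\sem t_\rho\in\sem A_\rho$, respectively $\sem t_\rho=1$. By Lemma~\ref{lem:real}, the formula $A^*\,\er t\,\er t$, respectively $\er t$, is true under $\gamma$. As $M$ and $\gamma$ were arbitrary, it is provable by Henkin's theorem.\qed

\subsection{Necessity}

It remains to prove that (ii) implies (i). For a base type $a$ with arguments $\vec x:\vec A$, consider the universal quantifier over $a\,\vec x$, which has a derivable typing in the empty context:
\[
\lambda\vec x{:}\vec A.\;\lambda p{:}(a\,\vec x\to o).\;\forall u{:}a\,\vec x.\;p\,u
\quad:\quad
\Pi\vec x{:}\vec A.\;(a\,\vec x\to o)\to o .
\]
By (ii), $U$ proves that its erasure is related to itself. We reason in $U$ and assume $A_i^*\,x_i\,y_i$ for all $i$. Unfolding the relation gives
\[
(\forall u.\;a^*\,\vec x\,u\,u\limp p\,u)\;=\;(\forall u.\;a^*\,\vec y\,u\,u\limp p\,u)
\]
for every $p$ with $(a\,\vec x\to o)^*\,p\,p$, and by $a_\per$ every $p$ qualifies. Taking $p=\lambda u.\,u\neq w$ shows that $a^*\,\vec x\,w\,w$ and $a^*\,\vec y\,w\,w$ are equivalent for all $w$. By $a_\per$, both relations are false off the diagonal. Hence $a^*\,\vec x=a^*\,\vec y$ by extensionality, which proves $a_\cng$.\qed

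\section{Conclusion}

With extensional choice in HOL, each of the two erasures is complete for a theory exactly when the erased theory proves the formulas $a_\cng$. An implementation can ensure this by emitting $a_\cng$ for each base type that has a functional argument. We make no claim about soundness, which is a conjecture in~\cite{RBK24}.

The DHOL rules matter only for simple typing and for Lemma~\ref{lem:valid}, so variations of the calculus are easy to check. A congruence rule for well-typed choice terms is valid, because their value depends only on $X$ and $S$. A rule declaring simple types nonempty is valid if $U$ also proves $\exists u.\,b^*\,u\,u$ for each base type $b$ without arguments. Constant functions then show that every simple type denotes a nonempty set.

\end{document}
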